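\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 2}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rfrak}{\mathfrak{R}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\That}{\widehat{T}}
\newcommand{\alphavec}{\boldsymbol{\alpha}}
\newcommand{\disc}{\mathrm{disc}}

\title{A One-Pass Proof of the Generalization Bound for\\
Multi-Source Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a predictor is trained on a weighted mixture of source datasets, one wants a guarantee for its loss on a different target domain.
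Wen, Greiner and Schuurmans gave such a guarantee, in which the Euclidean norm of the weights determines the effective sample size.
Their proof follows the standard route through two separate probabilistic arguments, McDiarmid's inequality and ghost-sample symmetrization.
We replace both by one short induction, built on the fact that a centred loss $\EE g-g$ is the midpoint of $2\EE g$ and $-2g$.
The proof is self-contained, is uniform over the hypothesis class and keeps every constant.
We also make explicit two conventions that the original proof needs, and show that the statement is false without them.
\end{abstract}

\section{Introduction}

Labelled data often come from several sources, none of which is distributed like the data on which a model will be used.
Giving all the weight to the most relevant source wastes examples, while spreading it evenly lets poor sources bias the model.
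The main theorem of \citet[Theorem~2]{wen} quantifies this choice, and is the basis of their domain aggregation algorithm.

Bounds of this kind are normally proved in two passes over the sample~\citep{kp,bm,drift,bss}.
The first shows that the largest gap between true and empirical loss is unlikely to be far above its mean.
It uses the inequality of \citet{mcdiarmid}, which is itself proved by an induction over the sample points.
The second compares that mean with the Rademacher complexity.
It doubles the sample, swaps points between the two copies, and separates the copies again.
The mean that connects the two passes does not appear in the result, which suggests looking for a proof that never introduces it.

This paper makes two contributions.
First, we give such a proof.
The induction is started at the Rademacher complexity itself, and a single convexity inequality takes the place of the whole second pass.
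The only tools are Jensen's inequality, Markov's inequality and Hoeffding's lemma.
Second, we clarify the statement.
Its approximation constant must be measured on the distributions rather than on the samples, and its loss must be Lipschitz in the label.
The original proof needs both conventions, and neither can be dropped.

Notation is fixed in \cref{sec:background}.
\cref{sec:method} states the bound and explains the simplification, and \cref{sec:related} credits earlier ideas.
\cref{sec:examples} justifies the two conventions, and \cref{sec:conclude} closes.
The complete proof is in Appendix~\ref{appendix:proof}.

\section{Background on Discrepancy and Concentration}
\label{sec:background}

Fix a nonempty class $\Hcal$ of functions from $\Xcal$ to $\Ycal\subseteq\RR$ and a loss $L:\Ycal\times\Ycal\to[0,\infty)$.
We use $\mu$-admissibility in the form
\begin{equation}
|L(y,y')-L(y,y'')|\le\mu\,|y'-y''|
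\qquad\text{for all }y,y',y''\in\Ycal.
\label{eq:admis}
\end{equation}
\citet{wen} print this condition for the first argument of $L$.
The two forms agree for symmetric losses, including the $L_p$ and 0-1 losses that they discuss.

For a distribution $P$ on $\Xcal$, put $\Lcal_P(h,f)=\EE_{x\sim P}L(h(x),f(x))$, and let $\|f\|_P$ be the essential supremum of $|f|$ under $P$.
The \emph{discrepancy} of \citet{mmr} is
\[
\disc(P,Q)=\sup_{h,h'\in\Hcal}|\Lcal_P(h,h')-\Lcal_Q(h,h')|.
\]
A \emph{domain} $(Q,f_Q)$ is a distribution together with a labelling function.
Its loss class $\Hcal_Q=\{x\mapsto L(h(x),f_Q(x)):h\in\Hcal\}$ has Rademacher complexity
\[
\Rfrak_m(\Hcal_Q)=\EE\sup_{h\in\Hcal}\frac1m\sum_{j=1}^m\sigma_jL(h(x_j),f_Q(x_j)),
\]
where the points $x_j\sim Q$ and the uniform signs $\sigma_j\in\{\pm1\}$ are all independent.
As usual, expected losses are taken to be finite, and suprema over $\Hcal$ to be measurable in the sample points.
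The latter is automatic when $\Hcal$ is countable.

We need one classical fact about a single real random variable.

\begin{theorem}[Hoeffding's lemma, \citealp{hoeffding}]
\label{thm:hoeffding}
If $Y$ takes values in an interval of length $c$, then $\EE e^{\lambda Y}\le\exp(\lambda\EE Y+\lambda^2c^2/8)$ for all $\lambda\in\RR$.
\end{theorem}

Indeed, $K(\lambda)=\log\EE e^{\lambda Y}$ has $K(0)=0$ and $K'(0)=\EE Y$, and $K''(\lambda)$ is the variance of $Y$ under the law reweighted in proportion to $e^{\lambda Y}$.
This variance is at most $c^2/4$, because $Y$ stays within $c/2$ of the centre of its interval.
Taylor's formula gives the claim.

\section{Domain Aggregation in One Pass}
\label{sec:method}

\subsection{Theory}
\label{sec:theory}

Consider source domains $(S_1,f_{S_1}),\dots,(S_k,f_{S_k})$ and a target domain $(T,f_T)$.
From each $S_i$ we draw $m$ points, all $km$ points being independent, and we write $\Shat_i$ for the empirical distribution of the $i$th sample.
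Define the constants
\begin{equation}
M_S=\sup_{i,\,x\in\Xcal,\,h\in\Hcal}L(h(x),f_{S_i}(x)),
\qquad
\eta_{\Hcal,i}=\mu\inf_{h_0\in\Hcal}\bigl(\|f_T-h_0\|_T+\|f_{S_i}-h_0\|_{S_i}\bigr).
\label{eq:eta}
\end{equation}
The result to be proved is the following (see Appendix~\ref{appendix:proof}).

\begin{theorem}[\citealp{wen}]
\label{thm:multi}
Let $L$ satisfy \cref{eq:admis}.
Fix $\delta\in(0,1)$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$.
With probability at least $1-\delta$, every $h\in\Hcal$ satisfies
\begin{equation}
\begin{split}
\Lcal_T(h,f_T)\le{}&
\sum_i\alpha_i\Bigl(\Lcal_{\Shat_i}(h,f_{S_i})+\disc(T,S_i)+2\Rfrak_m(\Hcal_{S_i})+\eta_{\Hcal,i}\Bigr)\\
&+\|\alphavec\|_2M_S\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{split}
\label{eq:bound}
\end{equation}
\end{theorem}

Three remarks relate this statement to the original.
(1)~One event serves all $h\in\Hcal$, and $\alphavec$ is fixed before sampling, exactly as in the original proof.
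(2)~\citet{wen} call $\eta_{\Hcal,i}$ a constant and use it to bound a nonrandom quantity, but their formula for it takes maxima over the samples $\That$ and $\Shat_i$.
Read literally, that version is false (\cref{sec:examples}).
\cref{eq:eta} is the population version that their argument requires.
(3)~No strength is lost through these conventions.
Without \cref{eq:admis} and without any choice of $\eta_{\Hcal,i}$, our proof gives \cref{eq:bound} with $\disc(T,S_i)+\eta_{\Hcal,i}$ replaced by
\[
d_i=\sup_{h\in\Hcal}\bigl(\Lcal_T(h,f_T)-\Lcal_{S_i}(h,f_{S_i})\bigr).
\]
The last step of the original proof is the inequality $d_i\le\disc(T,S_i)+\eta_{\Hcal,i}$.
Our argument therefore covers every setting in which that proof is valid.

\subsection{Midpoint Argument}
\label{sec:midpoint}

Regard the weighted loss on one sample point as a random function $g:\Hcal\to[0,c]$.
Let $V$ be a convex functional that is $1$-Lipschitz for the supremum norm.
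Since $\EE g-g$ is the midpoint of $2\EE g$ and $-2g$,
\begin{equation}
V(\EE g-g)\ \le\ \tfrac12\,\EE V(2g)+\tfrac12\,V(-2g).
\label{eq:idea}
\end{equation}
Both statistical terms of the bound can be read from the right side.
Its \emph{mean} is $\EE V(2\sigma g)$ for an independent uniform sign $\sigma$, which produces the Rademacher term with its factor $2$.
Its \emph{range} has length at most $c$, because only the second summand is random and the $\frac12$ cancels the $2$.
This produces the confidence term with no loss in the constant.
The proof applies \cref{thm:hoeffding} to this right side once for each sample point.

\subsection{Complexity of the Proof}
\label{sec:complexity}

The proof of \citet{wen} quotes three results: McDiarmid's inequality, the symmetrization inequality, and Proposition~8 of \citet{cortes}.
With those results unfolded, the two proofs compare as follows.

\begin{center}
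\begin{tabular}{p{0.47\textwidth}|p{0.43\textwidth}}
\hline
Standard proof & This proof\\ \hline\hline
Check bounded differences, form the Doob martingale, bound the ranges of its increments, and iterate Hoeffding's lemma
& Iterate Hoeffding's lemma on the right side of \cref{eq:idea}\\ \hline
Draw a ghost sample and move its expectation outside the supremum
& Absorbed in \cref{eq:idea}\\ \hline
Insert signs, using invariance of the double sample under swaps
& Not needed\\ \hline
Split the signed supremum in two and identify the laws of the halves
& Not needed\\ \hline
Compare target and source through an intermediate hypothesis
& The same, written out in \cref{eq:transfer}\\ \hline
\end{tabular}
\end{center}

The induction that remains is of the kind the standard proof already performs inside McDiarmid's inequality.
The saving is that nothing probabilistic is left to prove once it ends.
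The entire probabilistic argument is thus about as long as a proof of McDiarmid's inequality alone.

\section{Related Work}
\label{sec:related}

Rademacher generalization bounds were developed by \citet{kp} and \citet{bm}, among others, using symmetrization from empirical process theory~\citep{gz}.
The two-pass proof is still the one found in current texts; see \citet[Theorem~9.5]{bss}.
\citet[Theorem~1]{drift} used it for independent points with different distributions, in an argument very close to that of \citet{wen}.
Related weighted multi-source bounds are due to \citet{zzy}, \citet{zhao} and \citet{kl}.
Our deterministic comparison of the target with a source is the argument of \citet{cortes}, applied to population distributions.

The closest precedents for our method are in online learning.
The potential $V_t$ of Appendix~\ref{appendix:proof}, which fills in the unseen points with doubled and randomly signed losses, has the form of the \emph{random playout} relaxations of \citet{rss} and \citet{bistro}.
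They use these relaxations to bound expected regret.
\citet{equiv} derive tail bounds from regret inequalities, using sequential symmetrization and sequential complexities.
Iterating a one-step exponential bound is the method of \citet{hoeffding}, \citet{azuma} and \citet{mcdiarmid}.

What we add is the use of \cref{eq:idea} to control the mean and the range together, so that this potential yields the usual bound with its exact constants.
We know of no earlier proof along these lines, although an inequality as elementary as \cref{eq:idea} may well have been noticed before.

\section{Counterexamples to the Literal Statement}
\label{sec:examples}

\textbf{Setup}.
Take $\Xcal=\{a,b\}$, $\Ycal=[0,1]$ and $\Hcal=\{0\}$.
Let $S_i=T$ and $f_{S_i}=0$ for all $i$, with $k,m,\alphavec,\delta$ arbitrary.
If $L(0,0)=0$, then the empirical losses, the discrepancies, the Rademacher complexities and $M_S$ all vanish.
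\cref{eq:bound} then reads $\Lcal_T(0,f_T)\le\sum_i\alpha_i\eta_{\Hcal,i}$.

\textbf{Maxima over the samples}.
Let $\That$ be the empirical distribution of $m$ independent target points, and suppose that \cref{eq:eta} used $\That,\Shat_i$ in place of $T,S_i$.
Choose $L(y,y')=|y-y'|$, $f_T(a)=0$, $f_T(b)=1$ and $T(\{b\})=p>0$.
With probability $(1-p)^m$ the target sample misses $b$, and the bound asserts $p\le0$.
This probability exceeds $\delta$ when $p$ is small.

\textbf{Admissibility in the first argument only}.
Choose $L(y,y')=|y-y'|+y'$, which is $1$-Lipschitz in $y$, and $f_T=1$.
With $\mu=1$, both versions of $\eta_{\Hcal,i}$ equal $1$, whereas $\Lcal_T(0,f_T)=2$.
The bound fails on every sample.

\section{Conclusion and Future Work}
\label{sec:conclude}

The multi-source bound of \citet{wen} follows from one midpoint inequality, iterated with Hoeffding's lemma.
The case $k=1$ of \cref{eq:source} below is the ordinary Rademacher bound, so the same argument shortens that proof too.
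It would be interesting to know whether variance-sensitive bounds can also be proved in one pass.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:multi}}
\label{appendix:proof}

\begin{restated}
Let $L$ satisfy \cref{eq:admis}.
Fix $\delta\in(0,1)$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$.
With probability at least $1-\delta$, \cref{eq:bound} holds for every $h\in\Hcal$.
\end{restated}

\begin{proof}
Assume $M_S<\infty$, since otherwise there is nothing to prove.
List the source points as $x_1,\dots,x_n$, where $n=km$.
If $x_t$ comes from source $i$, put
\[
g_t(h)=\frac{\alpha_i}{m}L(h(x_t),f_{S_i}(x_t))\in[0,c_t],
\qquad c_t=\frac{\alpha_iM_S}{m}.
\]
Then $v=\sum_tc_t^2$ equals $\|\alphavec\|_2^2M_S^2/m$.
Below, $\sup$ is over $h\in\Hcal$, and $\EE g_t$ is taken pointwise in $h$.
Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of the sample.
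For $0\le t\le n$ and a fixed bounded function $u:\Hcal\to\RR$, define
\[
V_t(u)=\EE\sup\Bigl(u+2\sum_{s>t}\sigma_sg_s\Bigr).
\]
Like the supremum itself, the nonrandom functional $V_t$ is $1$-Lipschitz for the supremum norm.
It also obeys Jensen's inequality, since a supremum of averages is at most the average of the suprema.

\emph{One point.}
Fix $t\ge1$ and $u$.
The function $u+\EE g_t-g_t$ is the midpoint of $\EE(u+2g_t)$ and $u-2g_t$, so
\[
V_t(u+\EE g_t-g_t)\ \le\ \tfrac12\,\EE V_t(u+2g_t)+\tfrac12\,V_t(u-2g_t)\ =:\ Y.
\]
We have $\EE Y=\EE V_t(u+2\sigma_tg_t)=V_{t-1}(u)$ by independence.
The first summand of $Y$ is constant, and two realizations of $2g_t$ differ by at most $2c_t$ at every $h$.
Hence $Y$ lies in an interval of length $c_t$, and \cref{thm:hoeffding} gives, for $\lambda>0$,
\begin{equation}
\EE\,e^{\lambda V_t(u+\EE g_t-g_t)}\ \le\ e^{\lambda^2c_t^2/8}\,e^{\lambda V_{t-1}(u)}.
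\label{eq:step}
\end{equation}

\emph{All points.}
Let $u_t=\sum_{s\le t}(\EE g_s-g_s)$.
As $u_{t-1}$ is independent of $x_t$, we may condition on $x_1,\dots,x_{t-1}$ and apply \cref{eq:step} with $u=u_{t-1}$.
Doing so for $t=n,\dots,1$ yields
\[
\EE\,e^{\lambda\sup u_n}=\EE\,e^{\lambda V_n(u_n)}\le e^{\lambda^2v/8}\,e^{\lambda V_0(0)}.
\]
Put $\epsilon=\sqrt{v\log(1/\delta)/2}$.
Markov's inequality with $\lambda=4\epsilon/v$ shows that $\sup u_n>V_0(0)+\epsilon$ has probability at most $e^{-2\epsilon^2/v}=\delta$.
(If $v=0$, every $g_t$ vanishes and this event is empty.)
Taking a separate supremum for each source gives $V_0(0)\le2\sum_i\alpha_i\Rfrak_m(\Hcal_{S_i})$.
So with probability at least $1-\delta$, every $h\in\Hcal$ satisfies
\begin{equation}
\sum_i\alpha_i\bigl(\Lcal_{S_i}(h,f_{S_i})-\Lcal_{\Shat_i}(h,f_{S_i})\bigr)=u_n(h)
\le2\sum_i\alpha_i\Rfrak_m(\Hcal_{S_i})+\|\alphavec\|_2M_S\sqrt{\frac{\log(1/\delta)}{2m}}.
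\label{eq:source}
\end{equation}

\emph{The target.}
For any $h,h_0\in\Hcal$, use \cref{eq:admis}, the definition of $\disc$, and \cref{eq:admis} again:
\begin{equation}
\begin{split}
\Lcal_T(h,f_T)
&\le\Lcal_T(h,h_0)+\mu\|f_T-h_0\|_T\\
&\le\Lcal_{S_i}(h,h_0)+\disc(T,S_i)+\mu\|f_T-h_0\|_T\\
&\le\Lcal_{S_i}(h,f_{S_i})+\disc(T,S_i)+\mu\bigl(\|f_T-h_0\|_T+\|f_{S_i}-h_0\|_{S_i}\bigr).
\end{split}
\label{eq:transfer}
\end{equation}
The infimum of the last term over $h_0$ is $\eta_{\Hcal,i}$.
Averaging over $i$ with weights $\alpha_i$ and inserting \cref{eq:source} gives \cref{eq:bound}.
\end{proof}

\end{document}
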